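\documentclass[11pt]{article}

\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\sG}{\mathsf G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
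\newcommand{\dOm}{\partial\Omega}

\title{Limits of Direct Bayesian Learning for Elliptic PDEs\\ with Unequal Interior and Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator-split Bayesian learning is near-minimax for elliptic Dirichlet problems even when the number $m$ of boundary observations is polynomially smaller than the number $n$ of interior observations. We ask whether the same saving is available to a \emph{direct} prior, meaning any prior on the solution that does not depend on the known potential. Let $m=\lceil n^\alpha\rceil$, let $\beta>2$ be the smoothness of the solution, and put $\alpha_0=1-2(\beta-2)/d$. For $d\in\{2,3\}$, and for $\alpha\in(\alpha_0,1)$ meeting the operator-split sampling budget, we find the best contraction rate of any direct prior, uniformly over smooth potentials between two fixed bounds. Its square exceeds the minimax loss by a factor of exact order $(n/m)^{d/(d+2\beta-4)}$. For $0<\alpha<\alpha_0$ and noninteger $\beta$, every direct prior is inconsistent for a Baire-generic fixed potential in $C^{\beta-2}$; when $d\ge4$ we assume here that the prior is uniformly bounded. Finally, the fixed-depth spike-and-slab prior of Zhao and Lu is inconsistent even for $-\Delta+1$ when $\alpha$ is below a threshold depending on its architecture. The two-sample theorem for the operator-split posterior therefore does not extend to that prior.
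\end{abstract}
\noindent\textbf{Keywords:} Bayesian PINNs; elliptic PDEs; posterior contraction; lower bounds; operator splitting.

\section{Introduction}
Suppose that the source and the boundary values of the problem $-\operatorname{div}(A\nabla u)+Vu=f$, $u|_{\dOm}=g$, are measured with noise at $n$ interior points and $m$ boundary points. A Bayesian physics-informed neural network (PINN) puts a general-purpose prior on $u$ and lets the equation enter through the likelihood \cite{YMK}. Zhao and Lu \cite{ZL} proved that a sparse prior of this kind is near-minimax when $m=n$.

Oguadimma \cite{Og} instead puts independent priors on $f$ and $g$ and pushes the posterior through the solution operator. This operator-split posterior is near-minimax whenever $n\wedge m\to\infty$, and $m\gtrsim n^\kappa$ boundary points, with $\kappa<1$, already give the rate of the balanced problem. Whether a prior placed directly on $u$ admits a two-sample theorem is left open in \cite[Section~6]{Og}. We show that the obstacle is real, and that it is not specific to neural networks.

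\subsection{Summary of Contributions}
For solutions of H\"older smoothness $\beta>2$, write
\begin{equation}\label{eq:exponents}
s=\beta-2,\qquad R_n=n^{-\frac{s}{d+2s}},\qquad
\kappa=\frac{s(d-1+2\beta)}{\beta(d+2s)}<1,\qquad \alpha_0=1-\frac{2s}{d}.
\end{equation}
When $m\ge n^\kappa$, the minimax physics-informed loss is of order $R_n^2$. We call a prior \emph{direct} if it does not depend on $V$. It may depend on the domain, on $A$, on the smoothness and on both sample sizes, and its likelihood uses the true $V$. Uniform rates refer to a H\"older ball of solutions and sources and to all smooth potentials between two fixed bounds. We prove the following.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item Let $d\in\{2,3\}$ and $m=\lceil n^\alpha\rceil$, with $\kappa\le\alpha<1$ and $\alpha>\alpha_0$. The best uniform squared rate of a direct prior is $R_n^2(n/m)^{d/(d+2s)}$, with no logarithmic gap (Corollary~\ref{cor:rate}). This is one endpoint of a sharp trade-off between the interior residual and the total loss (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
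\item Let $d\in\{2,3\}$ and $n^\kappa\le m\le n$. Some direct prior attains the rate $R_n$ uniformly if and only if $m\asymp n$ (Corollary~\ref{cor:budget}). The budget exponent $\kappa$ is thus replaced by $1$.
\item Let $m\le n^\alpha$ with $0<\alpha<\alpha_0$. No direct prior is uniformly consistent. For noninteger $\beta$, each one is inconsistent at a fixed solution for a generic fixed $V\in C^{\beta-2}$. For $d\ge4$, both statements are proved for uniformly bounded priors (Theorem~\ref{thm:incons}).
\item For $-\Delta u+u=0$ with any smooth boundary values, the posterior of \cite{ZL} concentrates at the zero function if $m$ is at most a sufficiently small power of $n$ (Theorem~\ref{thm:sparse}).
\end{enumerate}
The first three results have one cause. Adding a fine oscillation of amplitude $\tau$ to $V$ acts on the marginal likelihood like a penalty of order $n\tau^2\norm{u}_{L^2}^2$. A direct prior cannot offset this penalty, since it must also work when the oscillation is absent. The boundary data are too few to overcome it once $n\tau^2\gg m$.

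\subsection{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:osc} constructs the oscillating potentials and proves the inequality behind the lower bounds. Section~\ref{sec:main} contains the results for general direct priors. Section~\ref{sec:examples} gives examples, including the sparse network prior, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related work}\label{sec:related}
\paragraph{Bayesian PINNs.}
The closest results are the contraction theorems of \cite{ZL,Og}. The minimax bound in \cite{ZL} concerns all estimators, so it does not separate the two constructions. Obermayr and Peharz \cite{OP} show, through Laplace approximations and experiments, that a trajectory prior independent of the physical parameters can bias the posterior of those parameters. In our setting the operator is known and the error is in the solution.

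\paragraph{Priors that ignore known structure.}
Robins and Ritov \cite{RR} showed that priors which ignore known sampling probabilities can fail where simple estimators succeed. Ritov, Bickel, Gamst and Kleijn \cite{CODA} give further examples, including the partially linear model, and Ritov \cite{Ritov} gives lower bounds for priors that ignore the functional being estimated. In those examples the ignored object drops out of the likelihood, whereas $V$ enters every interior likelihood factor. In partially linear regression, dependent priors and reparametrizations are used to remove posterior bias \cite{YCD,Walker}, and operator splitting plays a similar role here. Our trade-off is related in spirit to the bias--variance lower bounds of \cite{DS}, which we do not use.

\paragraph{Techniques.}
Bumps with random signs are standard in minimax theory. The use of Baire category for posterior inconsistency goes back to Freedman \cite{Freedman}. Our upper bound follows the least-squares stability analysis of \cite{CDL}. Theorem~\ref{thm:sparse} counts polynomial pieces, as in lower bounds for fixed-depth networks \cite{Yarotsky}, and is a statistical analogue of finite element locking \cite{BS}.

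\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected domain with smooth boundary, and fix a closed cube $Q\subset\Omega$. The norms of $L^2(\Omega)$ and $L^2(\dOm)$ are $\norm{\cdot}_\Omega$ and $\norm{\cdot}_\partial$. Limits are taken as $n\to\infty$ with $m=m_n\ge1$, and all arguments apply equally along subsequences. The constants $c,C>0$ may change from line to line and do not depend on $n$, $m$ or the potential. We abbreviate $\int H\dd\pi$ to $\pi(H)$.

\subsection{Elliptic Equation and Observations}
Fix a smooth, symmetric, uniformly positive definite matrix field $A$ on $\overline\Omega$ and constants $0<V_{\min}<V_{\max}$. Put $V_0=(V_{\min}+V_{\max})/2$. A potential is \emph{admissible} if it is continuous on $\overline\Omega$ with values in $[V_{\min},V_{\max}]$. Let
\[
\calL_Vu=-\operatorname{div}(A\nabla u)+Vu,
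\]
let $\mathcal S_V(F,G)$ be the solution of $\calL_Vu=F$, $u|_{\dOm}=G$, and let $h_V=\mathcal S_V(0,1)$. When the true solution is $u^*=\mathcal S_V(f,g)$, the data $\calD$ consist of
\[
\bigl(X_i,\ f_i=f(X_i)+\eps_i\bigr)_{i\le n}\qquad\text{and}\qquad \bigl(Y_l,\ g_l=g(Y_l)+\eta_l\bigr)_{l\le m}.
\]
The $X_i$ are uniform on $\Omega$, the $Y_l$ are uniform on $\dOm$, the errors are standard normal, and all are independent. For a fixed $\lambda>0$, the physics-informed loss is
\[
\calE(u)=\norm{\calL_Vu-f}_\Omega^2+\lambda\norm{u-g}_\partial^2 .
\]
For a fixed $K>0$, we work with the class
\[
\mathscr P=\bigl\{(V,u^*):\ V\in C^\infty(\overline\Omega)\text{ admissible},\ \norm{u^*}_{C^\beta(\overline\Omega)}+\norm{\calL_Vu^*}_{C^{s}(\overline\Omega)}\le K\bigr\}.
\]
As in \cite{ZL,Og}, the only numerical bounds on the potential are $V_{\min}$ and $V_{\max}$.

\subsection{Direct Priors and Uniform Contraction}
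\begin{definition}
A \emph{direct prior} is a sequence $\Pi=\Pi_n$ of laws of a random function $u\in H^2(\Omega)\cap C(\overline\Omega)$ that depends neither on $V$ nor on the data. Jointly measurable versions of $u(x)$ and $\operatorname{div}(A\nabla u)(x)$ are part of the specification. The prior is \emph{clipped} if $\norm{u}_\infty\le B$ almost surely, for a constant $B$ independent of $n$.
\end{definition}
The posterior is
\[
\Pi_V(\mathrm du\mid\calD)\propto
\exp\Bigl\{-\frac12\sum_i\bigl(f_i-\calL_Vu(X_i)\bigr)^2-\frac12\sum_l\bigl(g_l-u(Y_l)\bigr)^2\Bigr\}\,\Pi(\mathrm du).
\]
It \emph{contracts uniformly at rate} $\rho_n>0$ if, for every $T_n\to\infty$,
\begin{equation}\label{eq:uniform}
\sup_{(V,u^*)\in\mathscr P}\E\,\Pi_V\bigl(\calE(u)>T_n^2\rho_n^2\mid\calD\bigr)\to0 .
\end{equation}
The \emph{residual contracts uniformly at rate} $\rho_n$ if \eqref{eq:uniform} holds with $\norm{\calL_Vu-f}_\Omega^2$ in place of $\calE(u)$. The posterior is \emph{consistent} at $(V,u^*)$ if $\E\,\Pi_V(\calE(u)>\gamma\mid\calD)\to0$ for every $\gamma>0$, and \emph{uniformly consistent} if this convergence is uniform over $\mathscr P$.

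The prior of \cite{ZL} is direct and clipped. The operator-split prior is the law of $\mathcal S_V(F,G)$, which depends on $V$. Its loss equals $\norm{F-f}_\Omega^2+\lambda\norm{G-g}_\partial^2$, and the posterior law of this quantity does not involve $V$.

\subsection{Known Theoretical Results}
For a fixed operator, the minimax value of $\E\,\calE$ over a ball of $C^\beta(\overline\Omega)$ is at least of order $R_n^2+m^{-2\beta/(d-1+2\beta)}$ \cite[Theorem~3.5]{ZL}. The operator-split posterior attains this order up to logarithms \cite[Theorem~4.2]{Og}, and the first term dominates when $m\ge n^\kappa$. These results serve only as benchmarks. Our proofs use the next two standard lemmas.

\begin{lemma}\label{lem:elliptic}
There are $c_0,C>0$ such that, for all admissible $V$ and all $u\in H^2(\Omega)\cap C(\overline\Omega)$,
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\norm{u}_\Omega+\norm{u}_{H^2(Q)}\le C(\norm{\calL_Vu}_\Omega+\norm{u}_\partial)$;
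\item $\norm{u}_\infty\le\norm{u}_{L^\infty(\dOm)}+C\norm{\calL_Vu}_{L^d(\Omega)}$;
\item $c_0\le h_V\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=\mathcal S_V(u,0)$. The energy estimate and global $H^2$ regularity \cite[Theorem~8.12]{GT} give $\norm{z}_{H^2(\Omega)}\le C\norm{u}_\Omega$. With $\nu$ the outer normal, Green's formula gives $\norm{u}_\Omega^2=\int_\Omega z\,\calL_Vu-\int_{\dOm}u\,A\nabla z\cdot\nu$. The trace theorem now bounds $\norm{u}_\Omega$, and the interior estimate \cite[Theorem~8.8]{GT} completes (a). Part (b) is \cite[Theorem~8.16]{GT}. For (c), comparison gives $h_{V_{\max}}\le h_V\le1$, and $h_{V_{\max}}>0$ on $\overline\Omega$ by the strong maximum principle.
\end{proof}

\begin{lemma}\label{lem:evidence}
Let $Z_1,\dots,Z_N$ be i.i.d., and let $\eps_1,\dots,\eps_N$ be i.i.d.\ standard normal and independent of them. Let $\mu$ be a probability measure on functions $v$ with $\E v(Z_1)^2\le\sigma^2$. Put $\ell(v)=\sum_i[\eps_iv(Z_i)-v(Z_i)^2/2]$, and let $\pi$ be the probability measure proportional to $e^{\ell}\mu$.
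\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\log\mu(e^\ell)=O_P(1+N\sigma^2)$, uniformly in $\mu$.
\item Let $H(v)\ge0$ depend on the sample, and let $\mathcal O$ be an event with $\Prob(\mathcal O)\to1$. If $t\ge0$ and $\E[1_{\mathcal O}e^{\ell(v)+H(v)}]\le e^t$ for $\mu$-almost all $v$, then $\pi(H)=O_P(1+N\sigma^2+t)$, uniformly in $\mu$ and $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\E\mu(e^\ell)=1$, Markov's inequality gives the upper bound in (a). For the lower bound, $\log\mu(e^\ell)\ge\mu(\ell)$ and $\E|\mu(\ell)|\le\sqrt N\sigma+N\sigma^2/2$. For (b), Jensen's inequality gives $\pi(H)\le\log\mu(e^{\ell+H})-\log\mu(e^\ell)$. Apply Markov's inequality to the first term and (a) to the second.
\end{proof}

\section{Direct Posteriors under an Oscillating Potential}\label{sec:osc}
We compare two problems with zero source. The first has potential $U$ and boundary value $0$. The second has a slightly perturbed potential and constant boundary value $\delta$. We show that one direct prior cannot solve both.

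\subsection{The Perturbations}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. Divide $Q$ into $J^d$ equal cubes $Q_k$, let $\psi_k$ be the copy of $\psi$ rescaled to $Q_k$, and put $\Psi=\sum_k\psi_k$. For $\tau>0$ and $\omega\in\{-1,1\}^{J^d}$, define
\[
w_\omega=\tau\sum_k\omega_k\psi_k .
\]
Then $w_\omega^2=\tau^2\Psi^2$, the integral $\int\Psi^2>0$ does not depend on $J$, and $\norm{w_\omega}_{C^t}\le C\tau J^t$ for each fixed $t\ge0$. Let $I_k=\{i:X_i\in Q_k\}$ and $N_k=|I_k|$.

\begin{lemma}\label{lem:pert}
\textup{(a)} For all sufficiently small $\tau$ and all $J$ and $\omega$, $\norm{h_{V_0+w_\omega}}_{C^\beta}\le C(1+\tau J^s)$.

\textup{(b)} We have $\Prob(\max_kN_k>\Lambda)\to0$ if $J^d\log n=o(n)$ and $\Lambda=2n/J^d$. The same holds if $J^d\ge n^{1+\zeta}$ for a fixed $\zeta>0$ and $\Lambda\to\infty$.
\end{lemma}
\begin{proof}
Write $h=h_{V_0+w_\omega}$ and $z=h-h_{V_0}=\mathcal S_{V_0}(-w_\omega h,0)$. For noninteger $t>0$, the Schauder estimate and the product inequality for H\"older norms give
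\[
\norm{z}_{C^{t+2}}\le C\bigl(\norm{w_\omega}_{C^t}\norm{h}_\infty+\norm{w_\omega}_\infty\norm{h}_{C^t}\bigr)\le C\tau J^t+C\tau\norm{z}_{C^{t+2}} .
\]
Hence $\norm{z}_{C^{t+2}}\le C\tau J^t$ for small $\tau$. Take $t=s$, or interpolate between $t=s\pm\frac12$ if $s$ is an integer.

Each $N_k$ is stochastically dominated by a binomial $(n,J^{-d})$ variable. In the first case of (b), Chernoff's inequality bounds the probability by $J^de^{-n/(3J^d)}$. In the second, $\Prob(\max_kN_k\ge r)\le J^d(n/J^d)^r\le n^{1-\zeta(r-1)}$ for every integer $r\ge1$.
\end{proof}

\subsection{A Two-Point Inequality for Posteriors}
Given radii $a,b>0$ and a constant $t$, let
\[
\mathcal N(V,t)=\{u:\norm{\calL_Vu}_\Omega\le a,\ \norm{u-t}_\partial\le b\},\qquad
q(V,t)=\E\,\Pi_V\bigl(\mathcal N(V,t)^c\mid\calD\bigr),
\]
where the data are generated with $f=0$ and $g=t$, so that $u^*=th_V$. In the next assumption, $U,J,\tau,\delta,a,b$ and $\Lambda$ may all depend on $n$.

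\begin{assumption}\label{ass}
The potentials $U$ and $U+w_\omega$ are admissible for all $\omega$. With $\Gamma=n\tau^2\delta^2$ and $\bar a=a+\tau\delta$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\tau\to0$, $a\le b=o(\delta)$ and $1+m\delta^2=o(\Gamma)$.
\item $\Lambda\to\infty$, $\Lambda\bar a^2\to0$, and the event $\mathcal O=\{\max_kN_k\le\Lambda\}$ has probability tending to one.
\item Either $d\le3$, or $\Pi$ is clipped and $\delta>0$ is constant.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:key}
Let $\Pi$ be a direct prior. Under Assumption~\ref{ass},
\[
\liminf_{n\to\infty}\Bigl[q(U,0)+\max_\omega q(U+w_\omega,\delta)\Bigr]\ge1 .
\]
\end{proposition}

We first introduce notation and prove one lemma. Let
\[
\calB_0=\mathcal N(U,0),\qquad \calB_1=\bigcup_\omega\mathcal N(U+w_\omega,\delta).
\]
These sets are disjoint for large $n$ because $b=o(\delta)$. If either has prior mass zero, the bracket in Proposition~\ref{prop:key} is at least one. We therefore assume that both masses are positive.

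For $u\in\calB_j$, $j\in\{0,1\}$, put $e_u=u-j\delta h_U$. Below, $w$ denotes either $0$ or one of the $w_\omega$. Uniformly in $w$ and in $\Pi$-almost all $u\in\calB_0\cup\calB_1$,
\begin{equation}\label{eq:basic}
\norm{\calL_{U+w}u}_\Omega\le C\bar a,\qquad \norm{e_u}_\Omega=o(\delta),\qquad |u|+|e_u|\le C_1\delta\ \text{ on }Q .
\end{equation}
Indeed, Lemma~\ref{lem:elliptic}(a) gives $\norm{u}_\Omega+\norm{u}_{H^2(Q)}\le C\delta$. The first bound follows because the potentials differ by at most $2\tau$. The same lemma then gives $\norm{e_u}_\Omega\le C(\bar a+b)=o(\delta)$. The last bound follows from the embedding $H^2(Q)\subset L^\infty(Q)$ if $d\le3$, and from clipping otherwise. This is the only use of Assumption~\ref{ass}(iii).

Since $f=0$, the interior log-likelihood ratio and the corresponding marginal likelihoods are
\[
\ell_w(u)=\sum_i\Bigl[\eps_i\calL_{U+w}u(X_i)-\tfrac12\bigl(\calL_{U+w}u(X_i)\bigr)^2\Bigr],\qquad Z_j(w)=\int_{\calB_j}e^{\ell_w}\dd\Pi .
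\]
Let $\pi_{j,w}$ be the probability measure $Z_j(w)^{-1}e^{\ell_w}1_{\calB_j}\Pi$. Expanding the square shows that, for $u\in\calB_j$,
\begin{equation}\label{eq:expand}
\ell_{w_\omega}(u)-\ell_0(u)=j\,\Xi+\tau\sum_k\omega_k\xi_k(u)-\frac{\tau^2}2\sum_i\Psi(X_i)^2u(X_i)^2,
\end{equation}
where
\[
\Xi=\delta\sum_iw_\omega(X_i)h_U(X_i)\eps_i,\qquad
\xi_k(u)=\sum_{i\in I_k}\psi_k(X_i)\bigl[e_u(X_i)\eps_i-u(X_i)\calL_Uu(X_i)\bigr].
\]
The last term of \eqref{eq:expand} is the penalty described in the introduction. The following lemma will show that the middle term cannot offset it. It needs no entropy or prior-mass condition.

\begin{lemma}\label{lem:W}
Let $W(u)=\sum_{i:X_i\in Q}e_u(X_i)^2+\sum_k\xi_k(u)^2$. Under Assumption~\ref{ass}, $\pi_{j,w}(W)=o_P(n\delta^2)$, uniformly in $j$ and $w$.
\end{lemma}
\begin{proof}
Fix $j$, $w$ and $u\in\calB_j$. Put $y_i=\calL_{U+w}u(X_i)$ and $z_i=1_Q(X_i)e_u(X_i)/(C_1\delta)$. By \eqref{eq:basic}, $\E y_i^2\le C\bar a^2$, $|z_i|\le1$ and $\E z_i^2=o(1)$. For each cube, let
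\[
S_k=\sum_{i\in I_k}y_i^2,\qquad S_k'=\sum_{i\in I_k}\min(y_i^2,1),\qquad E_k=\sum_{i\in I_k}\eps_i^2,\qquad
D_k=\sum_{i\in I_k}\psi_k(X_i)z_i(\eps_i-y_i).
\]
Call $k$ \emph{heavy} if $S_k>16(E_k+N_k)$, and define
\[
H_1=\frac1\Lambda\sum_iz_i^2,\qquad H_2=\frac1{4\Lambda}\sum_kD_k^2,\qquad H_3=\sum_kS_k'+\frac14\sum_{k\text{ heavy}}S_k .
\]

\emph{Step 1: exponential moments.} We claim that, uniformly in $u$,
\begin{equation}\label{eq:expmom}
\E\bigl[1_{\mathcal O}e^{\ell_w(u)+H_r}\bigr]\le e^{o(n/\Lambda)},\qquad r=1,2,3 .
\end{equation}
Let $\E_\eps$ denote expectation given the design. Then $\E_\eps e^{\ell_w+H_1}=e^{H_1}$, and $\E e^{H_1}\le\exp(2n\E z_1^2/\Lambda)$ once $\Lambda\ge1$. This proves the case $r=1$.

Given the design, weighting by $e^{\ell_w(u)}$ makes the $\eps_i-y_i$ independent and standard normal. The $D_k$ are then independent centered normal variables with variances $\sigma_k^2\le\sum_{i\in I_k}z_i^2$, and $\sigma_k^2\le\Lambda$ on $\mathcal O$. Hence, on $\mathcal O$,
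\[
\E_\eps e^{\ell_w+H_2}=\prod_k\Bigl(1-\frac{\sigma_k^2}{2\Lambda}\Bigr)^{-1/2}\le e^{H_1},
\]
which proves the case $r=2$.

A heavy cube contributes at most $\sqrt{E_kS_k}-S_k/2\le-S_k/4$ to $\ell_w$. Also, a cube can be heavy only if it contains a point with $|y_i|>1$, and then $S_k'\ge1$. By independence across cubes,
\[
\E_\eps e^{\ell_w+H_3}\le\prod_ke^{S_k'}\bigl(1+1\{S_k'\ge1\}\bigr)\le\exp\Bigl(2\sum_i\min(y_i^2,1)\Bigr).
\]
The right side has expectation at most $(1+7\E y_1^2)^n\le e^{Cn\bar a^2}$. Since $n\bar a^2=o(n/\Lambda)$, this proves \eqref{eq:expmom}. As $n\bar a^2\ge\Gamma\to\infty$, Lemma~\ref{lem:evidence}(b), applied to $\Pi$ conditioned on $\calB_j$, gives
\begin{equation}\label{eq:Hsmall}
\pi_{j,w}(H_1+H_2+H_3)=o_P(n/\Lambda).
\end{equation}

\emph{Step 2: a bound for $W$.} Substituting $\calL_Uu(X_i)=y_i-w(X_i)u(X_i)$ turns the bracket in $\xi_k(u)$ into
\[
e_u(X_i)(\eps_i-y_i)-j\delta h_U(X_i)y_i+w(X_i)u(X_i)^2 .
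\]
Therefore $|\xi_k(u)|\le C\delta\bigl(|D_k|+\sum_{i\in I_k}|y_i|+\tau\delta N_k\bigr)$. Work on $\mathcal O$. For a heavy cube, $(\sum_{i\in I_k}|y_i|)^2\le\Lambda S_k$. For any other cube, write $y^2=\min(y^2,1)\max(y^2,1)$ and use the Cauchy--Schwarz inequality:
\[
\Bigl(\sum_{i\in I_k}|y_i|\Bigr)^2\le S_k'(S_k+N_k)\le17S_k'(E_k+N_k)\le51\Lambda S_k'+17N_k(E_k-2\Lambda)_+ .
\]
Summing over $k$, we obtain
\[
\frac{W(u)}{C\delta^2}\le\Lambda(H_1+H_2+H_3)+n\Lambda\tau^2\delta^2+\sum_kN_k(E_k-2\Lambda)_+ .
\]
The first term has $\pi_{j,w}$-mean $o_P(n)$ by \eqref{eq:Hsmall}, and the second is $o(n)$ by Assumption~\ref{ass}(ii). The third does not depend on $u$. It is $o_P(n)$ because, on $\mathcal O$,
\[
\E_\eps(E_k-2\Lambda)_+\le4e^{-\Lambda/2}\,\E_\eps e^{E_k/4}\le4(2/e)^{\Lambda/2}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\omega$ be uniformly distributed and independent of everything else. Generate two data sets from the same design points and errors. The first has potential $U$ and $(f,g)=(0,0)$, and the second has potential $U+w_\omega$ and $(f,g)=(0,\delta)$. Let $p_0$ be the mass of $\mathcal N(U,0)$ under the first posterior, and let $p_1$ be the mass of $\mathcal N(U+w_\omega,\delta)$ under the second. It suffices to prove that $\Prob(p_0+p_1\le1)\to1$.

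\emph{Step 1: the boundary data.} Condition on $\omega$ and the interior sample. Apply Lemma~\ref{lem:evidence}(a) to the boundary sample, with $\mu=\pi_{j,w}$ and $v=u-g$, noting that $\norm{u-g}_\partial\le C\delta$. In either problem, the unnormalized posterior mass of $\calB_j$ is $Z_j(w)e^{O_P(1+m\delta^2)}=Z_j(w)e^{o_P(\Gamma)}$. Since $\calB_0$ and $\calB_1$ are disjoint,
\begin{equation}\label{eq:odds}
\frac{p_0}{1-p_0}\cdot\frac{p_1}{1-p_1}\le\frac{Z_0(0)}{Z_0(w_\omega)}\cdot\frac{Z_1(w_\omega)}{Z_1(0)}\;e^{o_P(\Gamma)} .
\end{equation}

\emph{Step 2: the marginal likelihood of $\calB_0$.} On $\calB_0$ we have $e_u=u$. Jensen's inequality and \eqref{eq:expand} give
\[
\log\frac{Z_0(w_\omega)}{Z_0(0)}\ge\tau\sum_k\omega_k\,\pi_{0,0}(\xi_k)-\frac{\tau^2}2\pi_{0,0}(W).
\]
The measure $\pi_{0,0}$ does not depend on $\omega$. Given the interior sample, the first term is therefore centered, with variance at most $\tau^2\pi_{0,0}(W)$. By Lemma~\ref{lem:W}, both terms are $o_P(\Gamma)$.

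\emph{Step 3: the marginal likelihood of $\calB_1$.} By Chebyshev's inequality, there is a constant $\theta>0$ such that $\frac14c_0^2\sum_i\Psi(X_i)^2\ge\theta n$ with probability tending to one. Work on this event, and let
\[
\mathcal R=\{u\in\calB_1:W(u)\le\theta n\delta^2\}.
\]
This set depends on the interior sample but not on $\omega$. By Lemma~\ref{lem:W} and Markov's inequality, $\pi_{1,w_\omega}(\mathcal R)\to1$ in probability.

On $\calB_1$, Lemma~\ref{lem:elliptic}(c) gives $u^2\ge\frac12c_0^2\delta^2-e_u^2$. Using \eqref{eq:expand} and $\cosh x\le e^{x^2/2}$, we find for $u\in\mathcal R$ that
\[
\E_\omega\,e^{\ell_{w_\omega}(u)-\ell_0(u)-\Xi}\le\exp\Bigl(\frac{\tau^2}2W(u)-\frac{c_0^2\tau^2\delta^2}4\sum_i\Psi(X_i)^2\Bigr)\le e^{-\theta\Gamma/2}.
\]
The prior is the same for every $\omega$, so we may integrate this bound over $\mathcal R$ against $e^{\ell_0}\Pi$:
\[
\E_\omega\bigl[e^{-\Xi}Z_1(w_\omega)\,\pi_{1,w_\omega}(\mathcal R)\bigr]\le e^{-\theta\Gamma/2}Z_1(0).
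\]
Since $\E\,\Xi^2\le\Gamma$, Markov's inequality yields $Z_1(w_\omega)/Z_1(0)\le e^{-\theta\Gamma/2+o_P(\Gamma)}$.

By Steps 2 and 3, the right side of \eqref{eq:odds} tends to zero in probability. Finally, the inequality $p_0p_1\le(1-p_0)(1-p_1)$ is equivalent to $p_0+p_1\le1$.
\end{proof}

\section{Main Results}\label{sec:main}
Let $n^\kappa\le m\le n$. The attainable rates are indexed by a resolution $M=M_n$ satisfying
\begin{equation}\label{eq:M}
n\le M^{d+2s}\le n^2/m,\qquad M^d\log n=o(n).
\end{equation}
Define
\[
a_M^2=\frac{M^d}{n},\qquad b_M^2=\frac nm\,M^{-2s},\qquad L=M^{s/\beta}.
\]
Then $M^{-s}\le a_M\le b_M$. Moreover, $L^{d-1}M^{2s}=M^{\kappa(d+2s)}\le n^{\kappa(2-\kappa)}\le n$, so
\begin{equation}\label{eq:L}
L^{d-1}\le nM^{-2s}\le M^d .
\end{equation}
Our first theorem says that a smaller residual forces a larger total loss.

\begin{theorem}[Lower bound]\label{thm:lower}
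Let $d\in\{2,3\}$ and $n^\kappa\le m=o(n)$, and let $M$ satisfy \eqref{eq:M}. Suppose that, under a direct prior, the residual contracts uniformly at rate $a_M$ and the posterior contracts uniformly at rate $\rho_n$. Then
\[
\liminf_{n\to\infty}\frac{\rho_n}{\min(1,b_M)}>0 .
\]
\end{theorem}
\begin{proof}
Put $\bar b=\min(1,b_M)$, and suppose that $\rho_n=o(\bar b)$ along a subsequence. For a sequence $T\to\infty$, take $U=V_0$ and
\[
a=T\min(a_M,\rho_n),\quad b=T\rho_n,\quad \tau=T\sqrt{m/n},\quad \delta=T^{-2s-2}\,\bar b,\quad J=\lceil T^2M\rceil,\quad \Lambda=2n/J^d .
\]
By \eqref{eq:L}, $m\bar b^2=\min(m,nM^{-2s})\to\infty$. We can therefore let $T$ grow so slowly that $\tau\to0$, $b=o(\delta)$, $m\delta^2\to\infty$ and $J^d\log n=o(n)$. Since $\Gamma=T^2m\delta^2$, Assumption~\ref{ass}(i) holds. Next,
\[
\tau\delta\le T^{-2s-1}M^{-s}\le a_M,\qquad\text{so}\qquad \Lambda\bar a^2\le8T^{2-2d}\to0 .
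\]
Together with Lemma~\ref{lem:pert}(b), this gives (ii), and (iii) holds because $d\le3$.

Lemma~\ref{lem:pert}(a) gives $\norm{\delta h_{V_0+w_\omega}}_{C^\beta}\le C(\delta+\tau\delta J^s)\le C/T$. Thus $(V_0,0)$ and all the pairs $(V_0+w_\omega,\delta h_{V_0+w_\omega})$ belong to $\mathscr P$ for large $n$. For each of them, the complement of $\mathcal N(V,t)$ is contained in
\[
\{\norm{\calL_Vu}_\Omega>Ta_M\}\cup\{\calE(u)>\min(1,\lambda)T^2\rho_n^2\}.
\]
The two contraction hypotheses imply $q(V_0,0)+\max_\omega q(V_0+w_\omega,\delta)\to0$, which contradicts Proposition~\ref{prop:key}.
\end{proof}

Whenever $b_M\le1$, this bound is attained.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$ and $n^\kappa\le m\le n$, and let $M$ satisfy \eqref{eq:M}. There is a Gaussian direct prior under which the residual contracts uniformly at rate $a_M$ and the posterior contracts uniformly at rate $b_M$.
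\end{theorem}
\begin{proof}
\emph{Step 1: the prior.} Take a maximal $2/M$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\dOm)\ge1/M\}$, and partition $\Omega$ into its Voronoi cells. For large $M$, each cell contains a ball of radius $1/M$ and lies in the concentric ball of radius $3/M$. Let $\mathcal X$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$ on this partition, and let $P$ be the $L^2$ projection onto it. Equivalence of norms on polynomials and Taylor's theorem give $\dim\mathcal X\le CM^d$ and
\[
\norm{P\phi}_\infty\le C\min\bigl(\norm{\phi}_\infty,M^{d/2}\norm{\phi}_\Omega\bigr),\qquad \norm{\phi-P\phi}_\Omega\le CM^{-s}\norm{\phi}_{C^s}.
\]
Let $\mathcal Y$ be the span of the Laplace--Beltrami eigenfunctions of $\dOm$ with eigenvalues at most $L^2$, and let $P'$ be the $L^2$ projection onto it. The sum of the squares of these orthonormal eigenfunctions is at most $CL^{d-1}$ at every point \cite{Hormander}. Hence $\dim\mathcal Y\le CL^{d-1}$, and $\norm{G}_\infty^2\le CL^{d-1}\norm{G}_\partial^2$ for $G\in\mathcal Y$. We also have $\norm{g-P'g}_\partial\le CL^{-\beta}$ for $g$ in a fixed ball of $C^\beta(\dOm)$. Indeed, smoothing in charts at scale $1/L$ gives $\tilde g$ with $\norm{g-\tilde g}_\partial\le CL^{-\beta}$ and $\norm{\Delta_{\dOm}^r\tilde g}_\partial\le CL^{2r-\beta}$, for a fixed integer $r>\beta/2$.

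Let $\Pi$ be the law of $\mathcal S_{V_0}(F,G)$, where $F$ and $G$ have independent standard normal coefficients in orthonormal bases of $\mathcal X$ and $\mathcal Y$. Only the constant $V_0$ is used, so $\Pi$ is direct. On its support $\mathcal Z=\mathcal S_{V_0}(\mathcal X\times\mathcal Y)$, write $|v|^2=\norm{F}_\Omega^2+\norm{G}_\partial^2$ for $v=\mathcal S_{V_0}(F,G)$.

\emph{Step 2: the design.} Fix $(V,u^*)\in\mathscr P$, and define the quadratic forms
\[
\sG_\Omega(v)=\frac{n\norm{\calL_Vv}_\Omega^2}{|\Omega|},\qquad \sG_\partial(v)=\frac{m\norm{v}_\partial^2}{|\dOm|},\qquad \widehat\sG(v)=\sum_i\bigl(\calL_Vv(X_i)\bigr)^2+\sum_lv(Y_l)^2 .
\]
Then $\sG:=\sG_\Omega+\sG_\partial=\E\widehat\sG$ is positive definite on $\mathcal Z$ by Lemma~\ref{lem:elliptic}(a). For $v\in\mathcal Z$, the function $\phi=\calL_Vv=F+(V-V_0)v$ satisfies $\phi=P\phi+(I-P)((V-V_0)v)$. Lemma~\ref{lem:elliptic}(b) therefore gives
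\[
\norm{\phi}_\infty\le C\bigl(M^{d/2}\norm{\phi}_\Omega+\norm{G}_\infty+\norm{\phi}_{L^d}\bigr).
\]
The last term is absorbed using $\norm{\phi}_{L^d}\le\gamma\norm{\phi}_\infty+C_\gamma\norm{\phi}_\Omega$ with small $\gamma$. Thus
\[
\norm{\calL_Vv}_\infty^2+\norm{v}_{L^\infty(\dOm)}^2\le\chi\,\sG(v),\qquad \chi=C\bigl(M^d/n+L^{d-1}/m\bigr).
\]
For large $n$ we have $L^{d-1}\le n^{s/\beta}$, and $s/\beta<\kappa$, so $\chi=o(1/\log n)$. In a $\sG$-orthonormal basis of $\mathcal Z$, the matrix $\widehat\sG$ is a sum of independent positive semidefinite matrices of norm at most $\chi$, and its mean is the identity. By the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, the event $\mathcal A=\{\widehat\sG\succeq\sG/2\text{ on }\mathcal Z\}$ satisfies $\Prob(\mathcal A^c)\le(\dim\mathcal Z)e^{-1/(8\chi)}\to0$, uniformly over $\mathscr P$.

\emph{Step 3: variance and bias.} We now represent forms in a $|\cdot|$-orthonormal basis. Given a design in $\mathcal A$, a posterior draw has the form $u_0+v$. Here $u_0$ minimizes $\widehat\sG(u-u^*)+|u|^2$ over $\mathcal Z$. The vector $v$, which collects the noise and the posterior randomness, is centered Gaussian with covariance
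\[
(\widehat\sG+I)^{-1}\widehat\sG(\widehat\sG+I)^{-1}+(\widehat\sG+I)^{-1}\preceq4\sG^{-1}.
\]
If $0\preceq\mathsf H\preceq\sG$, then $\operatorname{tr}(\sG^{-1}\mathsf H)\le\operatorname{rank}\mathsf H$. Consequently,
\[
\E[1_{\mathcal A}\sG_\Omega(v)]\le4\dim\mathcal Z\le CM^d,\qquad \E[1_{\mathcal A}\sG_\partial(v)]\le4\dim\mathcal Y\le CL^{d-1}.
\]
For the bias, let $\bar u=\mathcal S_{V_0}(P\calL_{V_0}u^*,P'g)$. Then $|\bar u|\le C$, and $\norm{\calL_{V_0}(\bar u-u^*)}_\Omega+\norm{\bar u-u^*}_\partial\le CM^{-s}$. Lemma~\ref{lem:elliptic}(a) gives the same bound for $\norm{\bar u-u^*}_\Omega$, hence for $\norm{\calL_V(\bar u-u^*)}_\Omega$. As $m\le n$, we get $\sG(\bar u-u^*)\le CnM^{-2s}$. On $\mathcal A$, the minimality of $u_0$ implies
\[
\sG(u_0-\bar u)\le2\widehat\sG(u_0-\bar u)\le8\widehat\sG(\bar u-u^*)+4|\bar u|^2 .
\]
Thus $\E[1_{\mathcal A}\sG(u_0-u^*)]\le CnM^{-2s}$. Combining these bounds with \eqref{eq:L}, a posterior draw $u$ satisfies
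\[
\E\bigl[1_{\mathcal A}\norm{\calL_Vu-f}_\Omega^2\bigr]\le Ca_M^2,\qquad \E\bigl[1_{\mathcal A}\norm{u-g}_\partial^2\bigr]\le Cb_M^2 .
\]
Since $a_M\le b_M$, Markov's inequality completes the proof.
\end{proof}

\begin{remark}[The split rate is uniform]\label{rem:split}
Uniformity over $\mathscr P$ costs nothing under operator splitting. In the preceding construction, replace $V_0$ by $V$, and take $M=n^{1/(d+2s)}$ and $L=m^{1/(d-1+2\beta)}$ with $m\to\infty$. The posterior then factors into two regressions. Steps 2 and 3, applied to each one separately, bound the squared errors by $C(M^{-2s}+M^d/n)$ and $C(L^{-2\beta}+L^{d-1}/m)$. This split posterior contracts uniformly at rate $R_n$ whenever $m\ge n^\kappa$. The argument does not use smoothness of $V$.
\end{remark}

\begin{corollary}[Optimal rate of direct priors]\label{cor:rate}
Let $d\in\{2,3\}$ and $m=\lceil n^\alpha\rceil$, where $\kappa\le\alpha<1$ and $\alpha>\alpha_0$. Put
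\[
r_n^2=R_n^2\Bigl(\frac nm\Bigr)^{\frac d{d+2s}}\asymp n^{-\frac{d(\alpha-\alpha_0)}{d+2s}} .
\]
Some direct prior has a posterior that contracts uniformly at rate $r_n$. Every uniform contraction rate $\rho_n$ of a direct prior satisfies $\liminf\rho_n/r_n>0$.
\end{corollary}
\begin{proof}
Take $M=(n^2/m)^{1/(d+2s)}$. Then $a_M=b_M=r_n$, and \eqref{eq:M} holds because $\alpha>\alpha_0$. Theorem~\ref{thm:upper} gives the first claim. If $\rho_n=o(r_n)$ along a subsequence, then the residual contracts at rate $a_M$ along it, and Theorem~\ref{thm:lower} gives a contradiction.
\end{proof}

\begin{corollary}[Boundary sampling budget]\label{cor:budget}
Let $d\in\{2,3\}$ and $n^\kappa\le m\le n$. A direct prior whose posterior contracts uniformly at rate $R_n$ exists if and only if $\liminf m/n>0$.
\end{corollary}
\begin{proof}
For $M=n^{1/(d+2s)}$ we have $a_M=R_n$ and $b_M=R_n\sqrt{n/m}$. If $m\asymp n$, apply Theorem~\ref{thm:upper}. If $m/n\to0$ along a subsequence, then $R_n=o(\min(1,b_M))$ along it, and Theorem~\ref{thm:lower} excludes the rate $R_n$.
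\end{proof}

The exponent in Corollary~\ref{cor:rate} vanishes at $\alpha=\alpha_0$. Below this value, consistency fails, even for problems that do not change with $n$. Let $\mathscr V=\{V\in C^s(\overline\Omega):V_{\min}<V<V_{\max}\}$, which is an open subset of a Banach space. For noninteger $s$ and $V\in\mathscr V$, Schauder theory gives $h_V\in C^\beta(\overline\Omega)$.

\begin{theorem}[Inconsistency]\label{thm:incons}
Let $d\ge2$, $2<\beta<2+d/2$, and $m\le n^\alpha$ with $0<\alpha<\alpha_0$. Let $\Pi$ be a direct prior, assumed to be clipped if $d\ge4$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The posterior is not uniformly consistent over $\mathscr P$.
\item Let $\beta$ be noninteger. For every $V\in\mathscr V$ outside a meagre set, the posterior is inconsistent at $(V,0)$ or at $(V,h_V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\zeta>0$ with $s(1+\zeta)/d<(1-\alpha)/2$, and set
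\[
\tau=n^{-(1-\alpha)/2}\log n,\qquad J=\lceil n^{(1+\zeta)/d}\rceil .
\]
Then $\norm{w_\omega}_{C^s}\le C\tau J^s\to0$. Let $\delta>0$ be constant, let $a=b\to0$ at any speed, and put $\Lambda=1/(a+\tau)$. Since $\Gamma=\delta^2n^\alpha\log^2n$, Lemma~\ref{lem:pert}(b) shows that conditions (i)--(iii) of Assumption~\ref{ass} hold.

(a) Take $U=V_0$. By Lemma~\ref{lem:pert}(a), a small constant $\delta$ puts all the pairs $(V_0+w_\omega,\delta h_{V_0+w_\omega})$ in $\mathscr P$ for large $n$. If the posterior were uniformly consistent, then $q(V_0,0)+\max_\omega q(V_0+w_\omega,\delta)$ would tend to zero for $a=b\to0$ slowly enough. This contradicts Proposition~\ref{prop:key}.

(b) Take $\delta=1$, and write $q_{n,r}$ for $q$ with $a=b=1/r$. The law of the data with $(f,g)=(0,t)$ does not depend on $V$. For each $u$, the likelihood is positive, bounded by one and continuous in $V$, and the indicator of $\mathcal N(V,t)^c$ is lower semicontinuous in $V$. By dominated convergence and Fatou's lemma, $q_{n,r}(\cdot,t)$ is lower semicontinuous. Hence
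\[
\mathscr C_{r,N}=\bigl\{V\in\mathscr V:\ q_{n,r}(V,0)\le\tfrac13\text{ and }q_{n,r}(V,1)\le\tfrac13\text{ for all }n\ge N\bigr\}
\]
is closed in $\mathscr V$. For each integer $r\ge1$, the set of potentials for which the posterior is consistent at both solutions lies in $\bigcup_N\mathscr C_{r,N}$.

Suppose that this set is not meagre. Then, for each $r$, some $\mathscr C_{r,N(r)}$ contains an open $C^s$ ball, with center $U_r$, say. Let $r=r(n)\to\infty$ so slowly that $n\ge N(r)$ and that this ball contains every $U_r+w_\omega$. For $U=U_{r(n)}$ and $a=b=1/r(n)$, the bracket in Proposition~\ref{prop:key} is at most $2/3$, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Size of the Gap}
Table~\ref{tab} evaluates the rates of Section~\ref{sec:main}. Every row meets the budget $m\ge n^\kappa$. In the first row, $\sqrt n$ boundary points make the split posterior minimax optimal, while no direct prior is uniformly consistent.

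\begin{table}[ht]
\centering
\caption{Uniform squared contraction rates for $m=\lceil n^\alpha\rceil$.}\label{tab}
\vspace{.5em}
\begin{tabular}{cccccc}
\toprule
$d$&$\beta$&$\kappa$&$\alpha$&Split prior (Remark~\ref{rem:split})&Best direct prior\\
\midrule
$3$&$5/2$&$7/20$&$1/2$&$n^{-1/4}$&not uniformly consistent\\
$3$&$5/2$&$7/20$&$5/6$&$n^{-1/4}$&$n^{-1/8}$\\
$2$&$3$&$7/12$&$7/12$&$n^{-1/2}$&$n^{-7/24}$\\
$3$&$4$&$5/7$&$5/7$&$n^{-4/7}$&$n^{-22/49}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Sparse Prior for a Diffusion-Reaction Equation}
The prior of \cite[Section~2.4]{ZL} fails even with constant coefficients. It uses networks of fixed depth with activation $\sigma_3(t)=\max(t,0)^3$. The width has a zero-truncated Poisson law, the bound on the parameters has an exponential law, and the parameters are independently set to zero with positive probability. The output passes through a fixed bounded cutoff, itself a $\sigma_3$ network, which we take to vanish at zero. The hyperparameters do not depend on $n$.

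\begin{theorem}\label{thm:sparse}
Let $d\ge2$, $\calL=-\Delta+1$, $f=0$ and $g\in C^\infty(\dOm)$, and let $\Pi$ be the prior just described. There is $\alpha_1>0$, depending only on $d$, the depth and the cutoff, such that if $m\le n^{\alpha_1}$, then
\[
\Pi\bigl(\norm{u}_\Omega>\gamma\mid\calD\bigr)\to0\quad\text{in probability, for every }\gamma>0 .
\]
In particular, the posterior is inconsistent whenever $g\not\equiv0$.
\end{theorem}
\begin{proof}
Constants denoted by $c$ and $C$ may now depend on $\gamma$ and the prior. By Warren's theorem \cite{Warren}, $N$ polynomials of bounded degree on $\R^d$ realize $O(N^d)$ sign patterns. Induction over the layers gives an integer $p$, depending only on $d$, the depth and the cutoff, with the following property. For $N\ge2$ and each network $u$ of width at most $N$, the domain splits into at most $N^p$ measurable sets, on each of which $u$ is a polynomial of degree at most $p$. Choose $\alpha_1>0$ with $2\alpha_1(2+p+2p^2)<1$, and put $N=\lceil n^{2\alpha_1}\rceil$, so that $m=o(N)$.

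\emph{Step 1: reduction.} Let $\ell$ and $\ell'$ be the interior and boundary log-likelihood ratios relative to the truth. The prior has an atom at $u=0$, where $\ell(0)=0$ and $\ell'(0)=O_P(m)$. Hence $\Pi(e^{\ell+\ell'})\ge e^{-O_P(m)}$. The prior probability that the width or the parameter bound exceeds $N$ is $O(e^{-cN})$. Since $\E e^{\ell+\ell'}=1$, this event has vanishing posterior mass. Let $\mathcal F$ be the set of remaining networks with $\norm{u}_\Omega>\gamma$. As $\Pi(e^{\ell'})=O_P(1)$, it suffices to show that $\Prob(\sup_{\mathcal F}\ell\le-N)\to1$.

\emph{Step 2: the residual is not too small.} Let $u\in\mathcal F$. Because the cutoff is bounded, $|u|\ge c$ on a set of measure at least $c$. Hence there are a set $E\subset\Omega$ with $|E|\ge cN^{-p}$ and a polynomial $\varphi$ of degree at most $p$ such that $u=\varphi$ and $|\varphi|\ge c$ on $E$. Since $u-\varphi$ is $C^2$ and vanishes on $E$, we have $\calL u=\calL\varphi$ almost everywhere on $E$.

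The operator $1-\Delta$ is invertible on the polynomials of degree at most $p$, so $\sup_\Omega|\calL\varphi|\ge c$. The Remez inequality \cite{BG}, applied in a cube containing $\Omega$, gives $\sup_\Omega|\calL\varphi|\le C|E'|^{-p}\sup_{E'}|\calL\varphi|$ for every $E'\subset\Omega$ of positive measure. It follows that $|\calL u|\ge cN^{-p^2}$ on at least half of $E$. Therefore
\[
\E e^{\ell(u)/2}=\Bigl(\E e^{-(\calL u(X_1))^2/8}\Bigr)^n\le\exp\bigl(-cnN^{-p-2p^2}\bigr).
\]

\emph{Step 3: a union bound.} After padding with zeros, the networks in $\mathcal F$ have a common architecture with $O(N^2)$ parameters in $[-N,N]$. Since $\sigma_3''$ is Lipschitz, $\calL u(x)$ is bounded by $N^C$ and is $N^C$-Lipschitz in these parameters. The event $\sum_i|\eps_i|\le n$ has probability tending to one, and on it $\ell$ is $nN^C$-Lipschitz. On this event, $\sup_{\mathcal F}\ell$ is within $1$ of the maximum of $\ell$ over a deterministic subset of $\mathcal F$ of size at most $\exp(CN^2\log n)$. Thus
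\[
\Prob\Bigl(\sup_{\mathcal F}\ell>-N\Bigr)\le o(1)+\exp\Bigl(CN^2\log n+\frac{N+1}2-cnN^{-p-2p^2}\Bigr)\to0
\]
by the choice of $\alpha_1$. The last assertion follows from $\norm{u-u^*}_\Omega^2\le C\calE(u)$, a consequence of Lemma~\ref{lem:elliptic}(a).
\end{proof}

Since $\kappa\to0$ as $\beta\downarrow2$, the range $m\le n^{\alpha_1}$ contains the operator-split budget $m\asymp n^\kappa$ for all $\beta$ sufficiently close to $2$.

\section{Conclusion and Discussion}\label{sec:conclusion}
The two-sample theorem of \cite{Og} holds whenever both sample sizes diverge. By Theorem~\ref{thm:sparse}, its analogue for the sparse prior of \cite{ZL} is false. In dimensions two and three, no other architecture, activation or weight distribution recovers the boundary saving uniformly in the potential, unless it is chosen using $V$. Operator splitting is one way to supply that dependence.

The lower bounds on rates are worst-case statements over $\mathscr P$, and their potentials oscillate faster as $n$ grows. Some variation of $V$ is unavoidable, because a split prior built for one prescribed potential is itself a direct prior. We do not exclude good rates for suitable direct priors when many derivatives of $V$ are bounded. We have not determined the exact rate for $d\ge4$, where Theorem~\ref{thm:upper} holds but the Sobolev embedding used in \eqref{eq:basic} fails. The exact rate is also open at $\alpha=\alpha_0$ and for $\alpha_0<\alpha<\kappa$. Finally, our results concern Bayes' rule with the true likelihood and do not cover generalized posteriors that give extra weight to the boundary data.

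\end{document}
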